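# ADMM Type Methods in Every Dimension: the Optimal Rate Is $K^{-1}e^{-\Theta(K/d)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Lin proved that $O(1/K)$ is the optimal rate of ADMM type methods for nonsmooth convex problems, where $K$ is the number of iterations. Their hard instance needs a dimension proportional to $K$, so it does not determine how fast a problem of a given size can be solved. We settle this question for deterministic methods. For two convex $L$-Lipschitz functions on a ball of radius $B$ in $\mathbb R^d$, accessed through their proximal operators,
$$\Theta\Big(d\,\ln\Big(1+\frac{LB}{d\varepsilon}\Big)\Big)$$
iterations are necessary and sufficient for accuracy $\varepsilon$, uniformly in $d\ge1$ and $0<\varepsilon\le LB$. The lower bound also covers adaptive penalties, variable metrics, Bregman steps and Newton type steps, and for each method one instance is hard at all iterations. The upper bound holds for general two-block problems with $d$ linear constraints. Randomization can save at most a logarithmic factor.

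## 1 Introduction

This paper concerns the separable convex problem
$$\min_{x_i\in\mathbb R^{n_i}}\ F_1(x_1)+F_2(x_2),\quad s.t.\quad A_1x_1+A_2x_2=b, \tag{1}$$
where $b\in\mathbb R^d$ and each $F_i$ is proper, closed and convex. We write $F(x)=F_1(x_1)+F_2(x_2)$ and $Ax=A_1x_1+A_2x_2$, and let $F^*$ be the optimal value. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

The Alternating Direction Method of Multipliers (ADMM) treats the blocks one at a time, minimizing $F_i$ plus a quadratic function of $A_ix_i$. The basic case is
$$\min_{x_1,x_2\in\mathbb X}\ f_1(x_1)+f_2(x_2),\quad s.t.\quad x_1=x_2,\qquad \mathbb X=\{x\in\mathbb R^d:\|x\|\le B\}, \tag{2}$$
with $f_i:\mathbb R^d\to\mathbb R$ convex and $L$-Lipschitz. Here $F_i$ is $f_i$ plus the indicator of $\mathbb X$, and a subproblem evaluates $\mathrm{Prox}_{F_i/\rho}(y)=\arg\min_x F_i(x)+\frac\rho2\|x-y\|^2$. We ask how many subproblems must be solved to reach accuracy $\varepsilon$.

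ADMM has an $O(1/K)$ ergodic rate [2] and an $o(1/\sqrt K)$ nonergodic rate [3]. Li and Lin [1] obtained the $O(1/K)$ rate in the nonergodic sense. Building on Woodworth and Srebro [4], they also showed that no splitting method can beat $LB/(8(K+1))$ on (2) when $d=6K+2$. Later work includes accelerated residual bounds [5], lower bounds for linearized methods [6] and sharp last-iterate bounds [7]. The rates in these works do not involve the dimension.

When $K$ is much larger than $d$, the rate $1/K$ is not optimal. Cutting plane methods solve (2) with $O(d\ln(LB/\varepsilon))$ subgradients, and at high accuracy that many subgradients are needed [8]. Rodomanov and Nesterov [9] combined dimension-free and dimension-dependent rates in one subgradient method.

The lower bound of [8] does not apply to ADMM. A proximal step solves a global minimization problem, and a single step minimizes a single function to any accuracy. All the difficulty must therefore come from the interaction of the blocks. The communication bound of Tsitsiklis and Luo [10] does not apply either, since it counts bits and a proximal step returns $d$ real numbers. To our knowledge, the complexity of (2) was only known to lie between the first two rows of Table 1.

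| Result | Iterations for problem (2) |
|---|---|
| Lower bound of [1, 4] | $\Omega(\min\{LB/\varepsilon,\ d\})$ |
| Upper bounds of [1, 2, 8] | $O(\min\{LB/\varepsilon,\ d\ln(2LB/\varepsilon)\})$ |
| This paper | $\Theta\big(d\ln(1+LB/(d\varepsilon))\big)$ |

*Table 1: Complexity of deterministic splitting methods.*

### 1.1 Contributions

Our main contribution is the lower bound (Theorem 2). For every deterministic method there is one instance in $\mathbb R^d$ on which the error is at least $c\,(LB/d)\,e^{-CK/d}$ for all $K$. Hence no such method converges superlinearly on all instances. Moreover, for $\varepsilon\le LB/d^2$, solving the subproblems exactly saves only a constant factor in oracle calls over computing subgradients.

We then match this bound with a method that solves two ordinary ADMM subproblems per iteration, with a fixed penalty (Theorem 1). Its error bound is the product of the rates $1/K$ and $e^{-cK/d}$, where earlier methods give their minimum. It follows that $LB/K$ is the optimal order precisely when $K=O(d)$ (Theorem 3).

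Finally, Li and Lin point out that their hard instance depends on the algorithm. We give a hard distribution in dimension $O(K)$ that does not, and that also works against randomized methods (Proposition 2). The randomized construction of [4] needs a much larger dimension.

## 2 Review of the Splitting Scheme in [1]

In one iteration of the general splitting scheme of [1], a method evaluates one proximal operator of $F_1$ and one of $F_2$. The centers $y$ and the penalties $\rho$ may depend arbitrarily on earlier answers. We let the method see the values of $f_i$ at the center and at the result, and let it output any $\hat x\in\mathbb X$. Put
$$\mathrm{err}(\hat x)=f_1(\hat x)+f_2(\hat x)-F^*.$$
Let $\mathcal E(K,d)$ be the infimum, over deterministic methods with $K\ge1$ iterations, of the worst-case error on (2).

The criterion in [1] is $|F(\hat x_1,\hat x_2)-F^*|+L\|\hat x_1-\hat x_2\|$. It lies between $\mathrm{err}(\hat x_2)$ and $F(\hat x_1,\hat x_2)-F^*+3L\|\hat x_1-\hat x_2\|$, so both of our bounds apply to it.

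Our lower bound allows a stronger oracle.

**Definition 1.** An *extended query* names a block $i$ and has one of two forms.

- It names a point $x\in\mathbb R^d$.
- It names a set $G\subset\mathbb R^d\times\mathbb R^d$ that meets the graph of $\partial F_i$ for every instance of (2). The oracle returns some pair $(x,s)\in G$ with $s\in\partial F_i(x)$.

In both cases the oracle also reveals the germ of $f_i$ at $x$, that is, all local information about $f_i$. We call $x$ the *answer point*.

A proximal step corresponds to $G=\{(x,\rho(y-x)):x\in\mathbb R^d\}$. Other sets give variable metric steps, Bregman steps and minimization of $F_i$ plus a linear function. The germ at $\mathrm{Prox}_{F_i/\rho}(y)$ determines the proximal map near $y$, so its generalized Jacobians are also available. One iteration of the scheme in [1] uses at most four extended queries.

The adversary in [1, 4] adds new pieces to the functions along directions orthogonal to all earlier queries, and it runs out of directions after $O(d)$ steps. In Section 4 we replace orthogonality by one-sided inequalities. Each of them costs a constant factor of volume instead of a dimension.

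## 3 A Splitting Method with $O(K^{-1}e^{-cK/d})$ Convergence Rate

We describe the method for problem (1) in Section 3.1 and analyze it in Section 3.2. Assume that (1) has a solution $x^*$ with $\|A_1x_1^*\|\le B$ and that the subproblems below have solutions. Given $\Lambda,\varepsilon>0$, we seek $\hat x$ with
$$F(\hat x)-F^*+\Lambda\|A\hat x-b\|\le\varepsilon. \tag{3}$$
After dividing $A_i$ and $b$ by $B$, and $F_i$ and $\varepsilon$ by $\Lambda B$, we may take $B=\Lambda=1$.

### 3.1 The Algorithm

At a point $w^k=(u^k,\lambda^k)\in\mathbb R^{2d}$, compute
$$\begin{aligned}
x_1^k&\in\arg\min_{x_1}\ F_1(x_1)+\langle\lambda^k,A_1x_1\rangle+\tfrac12\|A_1x_1-u^k\|^2,\\
x_2^k&\in\arg\min_{x_2}\ F_2(x_2)+\langle\lambda^k,A_2x_2\rangle+\tfrac12\|u^k+A_2x_2-b\|^2.
\end{aligned}\tag{4}$$
With $r_1=A_1x_1^k-u^k$ and $r_2=u^k+A_2x_2^k-b$, define
$$g^k=(r_1-r_2,\ r_1+r_2),\qquad \ell_k(w)=\langle g^k,w-w^k\rangle-\tfrac12\|g^k\|^2.$$
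Let $u^*=A_1x_1^*$. Since $-A_i^T(\lambda^k+r_i)\in\partial F_i(x_i^k)$, every $\lambda$ satisfies
$$F(x^k)-F^*+\langle\lambda,Ax^k-b\rangle\le\sum_{i=1}^2\langle\lambda-\lambda^k-r_i,\ A_ix_i^k-A_ix_i^*\rangle=\ell_k(u^*,\lambda). \tag{5}$$

The functions $\ell_k$ are the cuts of projective splitting [11]. We choose $w^k$ by a regularized form of the method of inscribed ellipsoids [12], and stop by an accuracy certificate [13]. For nonsingular $S\in\mathbb R^{2d\times2d}$, let
$$\Psi(w,S)=\tfrac d2\big(\|w\|^2+\|S\|_F^2\big)-\ln|\det(\sqrt d\,S)|-d.$$
This is a relative entropy between Gaussians, as used in confidence-weighted learning [14]. Its minimum is $0$. Let $\Omega=\{(u,\lambda):\|u\|\le1,\ \|\lambda\|\le1\}$.

> **Algorithm 1.** For $k=1,2,\dots$
>
> 1. Let $(w^k,S^k)$ minimize $\Psi(w,S)$ subject to $\|S^Tg^j\|\le\ell_j(w)-\varepsilon/2$ for all $j<k$.
> 2. Compute $x^k$ by (4) and form $\ell_k$.
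> 3. If $\max_{w\in\Omega}\min_{j\le k}\ell_j(w)\le\varepsilon$, choose convex weights $\alpha_j$ with $\max_{w\in\Omega}\sum_j\alpha_j\ell_j(w)\le\varepsilon$ and return $\hat x=\sum_j\alpha_jx^j$.

The weights exist by the minimax theorem. If the test fails at iteration $k$, then
$$\text{some }\bar w\in\Omega\text{ satisfies }\ell_j(\bar w)>\varepsilon\text{ for all }j\le k. \tag{6}$$
In that case every $g^j$ is nonzero and the next Step 1 is feasible. Its minimum is attained because $\Psi$ has compact sublevel sets. Denote this minimum by $\psi_k$, and set $\psi_0=0$.

Step 1 depends on $S$ only through $SS^T$, and it is a convex program over positive definite $S$. It does not access $F_1$ or $F_2$, but it costs much more than the multiplier update of ADMM. Our bounds count subproblems and not arithmetic. The output is a weighted average of the iterates, as the scheme of [1] permits.

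### 3.2 The Convergence Rate Analysis

Each cut raises $\Psi$ both by a constant, as in a cutting plane method, and by a squared step length, as in ADMM.

**Lemma 1.** *If the test fails at iteration $k$, then*
$$\psi_k-\psi_{k-1}\ge\max\Big\{\frac1{20},\ \frac d2\|w^{k+1}-w^k\|^2\Big\}.$$

*Proof.* Substitute $w=w^k+S^kc$ and $S=S^kD$. Put $H=d(S^k)^TS^k$ and $m=d(S^k)^Tw^k$. Then
$$\Psi-\psi_{k-1}=\langle m,c\rangle+\tfrac12c^THc+\tfrac12\mathrm{tr}\big(H(DD^T-I)\big)-\ln|\det D|.$$
The constraints with $j<k$ that are active at $(c,D)=(0,I)$ become $\langle c,y_j\rangle+\|D^Ty_j\|\le1$, where the $y_j$ are unit vectors. Scaling $D$ down strictly decreases all their left sides, so the Mangasarian–Fromovitz condition holds. Hence there are $\nu_j\ge0$ with
$$\sum_j\nu_jy_j=-m,\qquad\sum_j\nu_jy_jy_j^T=I-H.$$

Now let $(c,D)$ correspond to $(w^{k+1},S^{k+1})$. Multiplying $D$ on the right by an orthogonal matrix changes nothing, so we take $D$ positive definite, with eigenvalues $D_i$. Set $t_j=\langle c,y_j\rangle$. Then $y_j^TD^{1/2}y_j\le\|Dy_j\|^{1/2}\le\sqrt{1-t_j}$, and therefore
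$$-t_j=2\big(\sqrt{1-t_j}-1\big)+\frac{t_j^2}{(1+\sqrt{1-t_j})^2}\ge2y_j^T(D^{1/2}-I)y_j+\frac{t_j^2}{4+2\|c\|}.$$
Multiply by $\nu_j$, sum, and use $\frac12(D^2-I)\succeq2(D^{1/2}-I)$. This gives
$$\psi_k-\psi_{k-1}\ge\sum_i\big(2\sqrt{D_i}-2-\ln D_i\big)+\frac{c^THc}2+\frac{c^T(I-H)c}{4+2\|c\|}.$$
All terms are nonnegative, and the middle one equals $\frac d2\|w^{k+1}-w^k\|^2$.

If some $D_i\le\frac12$, the first sum exceeds $0.1$. Otherwise the new constraint gives $\|D(S^k)^Tg^k\|\le\langle(S^k)^Tg^k,c\rangle$, so $\|c\|\ge\frac12$. The last two terms then add up to at least $\|c\|^2/(4+2\|c\|)\ge1/20$. ∎

**Theorem 1.** *Algorithm 1 returns a point satisfying (3) after at most*
$$1+\min\Big\{20d,\ \frac{2\Lambda B}\varepsilon\Big\}\Big(2+4\ln\Big(1+\frac{6\Lambda B}{d\varepsilon}\Big)\Big)=1+O\Big(d\ln\Big(1+\frac{\Lambda B}{d\varepsilon}\Big)\Big)$$
*iterations. If (1) has a Lagrange multiplier with $\|\lambda^*\|\le\Lambda/2$, then $|F(\hat x)-F^*|\le\varepsilon$ and $\|A\hat x-b\|\le2\varepsilon/\Lambda$.*

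*Proof.* Averaging (5) with the weights $\alpha_j$ and maximizing over $\|\lambda\|\le1$ gives (3). The last assertion follows from (3) and $F(\hat x)-F^*\ge-\|\lambda^*\|\|A\hat x-b\|$.

Suppose that the test fails at iterations $1,\dots,K$. The $k$-th cut gives $\|w^{k+1}-w^k\|\ge(\|g^k\|^2+\varepsilon)/(2\|g^k\|)$. Thus $\|w^{k+1}-w^k\|^2\ge\max\{\varepsilon,\|g^k\|^2/4\}$. With $\tau=\psi_K/d$, Lemma 1 yields
$$K\le\min\{20d,\ 2/\varepsilon\}\,\tau,\qquad\sum_{k\le K}\|g^k\|^2\le8\tau. \tag{7}$$

Take $\bar w$ from (6) and $\bar S=\big(dI+4\varepsilon^{-2}\sum_kg^k(g^k)^T\big)^{-1/2}$. This pair satisfies all $K$ constraints because $\|\bar Sg^k\|\le\varepsilon/2$. Also $\|\bar w\|^2\le2$ and $\|\bar S\|_F^2\le2$. The arithmetic-geometric mean inequality and (7) give
$$\tau\le1+\frac1{2d}\ln\det\Big(I+\frac4{d\varepsilon^2}\sum_kg^k(g^k)^T\Big)\le1+\ln\Big(1+\frac{16\tau}{d^2\varepsilon^2}\Big)\le1+\frac\tau2+2\ln\Big(1+\frac6{d\varepsilon}\Big).$$
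Hence $\tau\le2+4\ln(1+6/(d\varepsilon))$, and (7) gives the iteration bound. Its order follows by treating $d\varepsilon\ge1$ and $d\varepsilon<1$ separately. ∎

## 4 Lower Complexity Bound

We first analyze a geometric game, then turn it into a hard instance, and finally consider randomized methods.

### 4.1 A Separation Game

In round $r=1,2,\dots$, an opponent announces a label $\sigma_r\in\{\pm1\}$. We choose a point $p_r$ in the unit ball of $\mathbb R^d$. The opponent then chooses $a_r\in\mathbb R^d$, and all our later points must satisfy
$$\langle a_r,\ p_s-p_r\rangle\ge0,\qquad s>r. \tag{8}$$
Our goal is to keep the two labeled classes separable with a large margin.

**Proposition 1.** *For $d\ge34$ we have a strategy such that every play admits a vector $z$ with $\|z\|\le1$ and*
$$\sigma_r\langle p_r,z\rangle\ge\delta_r:=\frac1d\exp\Big(-20-\frac{88r}d\Big)\qquad\text{for all }r\ge1.$$

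We work in the cube $[-1,1]^d$ and divide the $p_r$ and $z$ by $\sqrt d$ at the end. We keep two finite lists of nonconstant affine functions. The list $\mathcal V$ constrains future points, and the list $\mathcal Z$ constrains the separator. Initially each consists of the $2d$ functions $x\mapsto1\pm x_j$.

A *configuration* $(v,z,S,T)$ consists of two vectors and two nonsingular $d\times d$ matrices such that
$$\varphi(v)>0\ \ (\varphi\in\mathcal V),\qquad\varphi(z)>0\ \ (\varphi\in\mathcal Z),\qquad\langle v,z\rangle=0.$$
The last condition keeps the label of $v$ undecided. Put
$$\alpha=S^Tz,\qquad\beta=T^Tv,\qquad M=S^TT,\qquad\Delta=\max\{\|\alpha\|,\|\beta\|,\|M\|\},$$
so that
$$Q(h,k):=\langle v+Sh,\ z+Tk\rangle=\langle\alpha,h\rangle+\langle\beta,k\rangle+\langle h,Mk\rangle.$$
The potential of the configuration is
$$J=-\ln|\det M|+P+17\ln\Delta,\qquad P=\sum_{\varphi\in\mathcal V}\frac{\|S^T\nabla\varphi\|^2}{\varphi(v)^2}+\sum_{\varphi\in\mathcal Z}\frac{\|T^T\nabla\varphi\|^2}{\varphi(z)^2}.$$

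Its first two terms are a variational form of Vaidya's volumetric barrier [15] for the two polytopes. The last term forces the bilinear part of $Q$ to be comparable to the linear part in several directions. This will let us restore $\langle v,z\rangle=0$ after any small move.

To *shrink $S$ by $\theta\in(0,1)$* on a subspace with orthogonal projector $\Pi$ means to replace $S$ by $S(I-(1-\theta)\Pi)$, and similarly for $T$. This raises $-\ln|\det M|$ by $\mathrm{rank}(\Pi)\ln(1/\theta)$. It increases neither $\Delta$ nor any term of $P$.

Proposition 1 rests on the following lemma.

**Lemma 2.** *Let $d\ge34$ and suppose that a configuration exists. Then $J$ attains its minimum $J^*$, and every minimizer has the following properties.*

*(a) $\Delta\ge e^{-2J^*/d}$.*

*(b) The seventh largest singular value of $M$ exceeds $\Delta/4$.*

*(c) Call $(h,k)$ admissible if $\|h\|,\|k\|\le\frac12$ and $Q(h,k)=0$. There is a linear function $\mathcal L$ such that, for every admissible pair, $(v+Sh,z+Tk,S,T)$ is a configuration with potential at most $J^*+\mathcal L(h,k)+8$.*

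*Proof.* (a) Let $\omega=\ln|\det M|$. The cube constraints give $P\ge2\|S\|_F^2+2\|T\|_F^2\ge4\omega$. Also $\ln\Delta\ge\omega/d$ and $17/d\le\frac12$. Hence
$$J\ge P-(1-17/d)\,\omega\ge\tfrac34P+\tfrac12\max\{-\omega,0\}.$$
On a sublevel set, $S$, $T$ and their inverses are therefore bounded, and the denominators in $P$ stay away from zero. So the sublevel sets are compact and the minimum is attained. At a minimizer, $\ln\Delta\ge\omega/d\ge-2J^*/d$.

(b) Suppose otherwise. Let $\Pi$ project onto the span of $\alpha$ and the six leading left singular vectors of $M$. Shrink $S$ by $\frac14$ on this span, and shrink $T$ by $\frac14$ on the span of $\beta$. The new $\alpha$ and $\beta$ have norm at most $\Delta/4$. The new $M$ has norm at most $\frac14\|\Pi M\|+\|(I-\Pi)M\|\le\Delta/2$. Thus $J$ changes by at most $8\ln4-17\ln2<0$, a contradiction.

(c) For $\varphi\in\mathcal V$ let $\xi_\varphi(h)=\langle\nabla\varphi,Sh\rangle/\varphi(v)$, so that $\varphi(v+Sh)=\varphi(v)(1+\xi_\varphi(h))$. Shrinking $S$ by $\theta$ along a unit vector $h$ changes $J$ by at most $-\ln\theta-(1-\theta^2)\sum_\varphi\xi_\varphi(h)^2$. This must be nonnegative. Letting $\theta\to1$ gives
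$$\sum_{\varphi\in\mathcal V}\xi_\varphi(h)^2\le\tfrac12\|h\|^2\qquad\text{for all }h. \tag{9}$$
In particular, each $\pi_\varphi:=\|S^T\nabla\varphi\|^2/\varphi(v)^2$ is at most $\frac12$.

If $\|h\|\le\frac12$, then $|\xi_\varphi(h)|\le\frac12$, so $\varphi(v+Sh)>0$. For $|\xi|\le\frac12$ we have $(1+\xi)^{-2}\le1-2\xi+8\xi^2$. By (9), the first sum in $P$ therefore increases by at most
$$-2\sum_\varphi\pi_\varphi\xi_\varphi(h)+2\|h\|^2,$$
which is at most a linear function of $h$ plus $\frac12$. The second sum is treated in the same way. Finally, $\Delta$ grows by a factor of at most $\frac32$, and $1+17\ln\frac32<8$. ∎

*Proof of Proposition 1.* Initially $J^*\le4d$, as the configuration $(0,0,I,I)$ shows. We describe one round and show that it raises $J^*$ by at most $44$. Fix a minimizer, let $\sigma$ be the announced label, and put $\eta=1/100$.

*Choice of the point.* By Lemma 2(b), there is $h_1\perp\alpha$ with $\|h_1\|=\eta$ and $\|M^Th_1\|\ge\eta\Delta/4$. Choose its sign so that $\beta':=\beta+M^Th_1$ has norm at least $\eta\Delta/4$. We play
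$$p=v+Sh_1.$$
Then $\langle p,z\rangle=0$ and $T^Tp=\beta'$. The pair $(h_1,0)$ is admissible, so every function in $\mathcal V$ is positive at $p$.

Let $a$ be the opponent's reply. If $a=0$, replace it by any nonzero vector. We append
$$\varphi_{\mathcal V}(x)=\langle a,x-p\rangle\ \text{ to }\mathcal V,\qquad\varphi_{\mathcal Z}(x)=\sigma\langle p,x\rangle-\tfrac\eta2\|\beta'\|\ \text{ to }\mathcal Z. \tag{10}$$
The first function enforces (8) in all later rounds.

*A move that satisfies the new constraints.* Set
$$e=\frac{S^Ta}{\|S^Ta\|},\qquad h_0=h_1+\eta e,\qquad k_0=\frac{\eta\sigma\beta'}{\|\beta'\|}.$$
At both $(h_0,k_0)$ and $(-h_0,-k_0)$ we have $|Q|\le(2\eta+2\eta^2)\Delta\le3\eta\Delta$. By Lemma 2(b), there are unit vectors
$$h'\perp\{\alpha,\ e,\ Mk_0\},\qquad k'\perp\{\beta,\ \beta',\ M^Th_0\},\qquad\text{with }\langle h',Mk'\rangle\ge\Delta/4,$$
because projecting out these six vectors changes $M$ by a matrix of rank at most six. The orthogonality relations give
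$$Q(\pm h_0+sh',\ \pm k_0+tk')=Q(\pm h_0,\pm k_0)+st\,\langle h',Mk'\rangle.$$
For each sign we can therefore choose $s_\pm,t_\pm$ with $|s_\pm|=|t_\pm|\le\sqrt{12\eta}<0.35$ that make $Q$ vanish. Changing the signs of both $s_\pm$ and $t_\pm$ leaves $Q$ unchanged. So the four pairs
$$(h_0,k_0)\pm(s_+h',\,t_+k'),\qquad-(h_0,k_0)\pm(s_-h',\,t_-k')$$
are admissible, and they sum to zero.

By Lemma 2(c) and minimality, $\mathcal L\ge-8$ at each of the four pairs. By linearity, $\mathcal L\le24$ at each of them. Hence the points
$$v'=v+S(h_0+s_+h'),\qquad z'=z+T(k_0+t_+k')$$
give a configuration for the old lists with potential at most $J^*+32$. They also satisfy
$$\varphi_{\mathcal V}(v')=\eta\|S^Ta\|,\qquad\varphi_{\mathcal Z}(z')=\tfrac\eta2\|\beta'\|.$$

Now shrink $S$ by $\eta$ along $e$, and shrink $T$ by $\eta/2$ along $\beta'$. Each of the two new terms of $P$ then equals $1$. We obtain a configuration for the new lists with potential at most
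$$J^*+32+\ln100+\ln200+2<J^*+44.$$

*The margin.* At the start of round $r$ we have $J^*\le4d+44r$. By Lemma 2(a), the offset in (10) satisfies
$$\tfrac\eta2\|\beta'\|\ge\tfrac{\eta^2}8\,e^{-8-88r/d}\ge e^{-20-88r/d}.$$
The sets $\{x:\varphi(x)\ge0\text{ for all }\varphi\in\mathcal Z\}$ are nonempty, compact and nested, so they have a common point $z$. Dividing $z$ and all $p_r$ by $\sqrt d$ finishes the proof. ∎

### 4.2 General Splitting Methods

Consider a deterministic method that makes extended queries and proposes a point $\hat x^t\in\mathbb X$ after the $t$-th answer.

**Theorem 2.** *Let $1\le n\le d$. For every such method there are an instance of (2) and valid answers to its queries such that*
$$\mathrm{err}(\hat x^t)\ge\frac{LB}n\exp\Big(-20-\frac{264\,t}n\Big)\qquad\text{for all }t\ge1.$$

*Proof.* By scaling, let $L=B=1$. We build $f_1$ and $f_2$ gradually and answer each query with the current function. The answer is valid for the final function if the two functions agree near the answer point.

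*Case $n\ge34$.* Play the game in the first $n$ coordinates, projecting the vectors $a_r$ onto them, and take $\delta_r$ from Proposition 1 with $n$ in place of $d$. Round $r$ produces the affine function
$$\phi_r(x)=\delta_r-\sigma_r\langle p_r,x\rangle.$$
It is assigned to block 1 if $\sigma_r=1$ and to block 2 if $\sigma_r=-1$. The current $f_i$ is the maximum of the pieces assigned to block $i$ so far. The final $f_i$ is the supremum of all its pieces, which is convex and $1$-Lipschitz. Query $t$ uses three rounds.

1. In round $r=3t-2$, the label is that of the queried block. Add $\phi_r$, answer the query, and set $a_r=\sigma_rx^t$, where $x^t$ is the answer point.
2. In round $3t-1$, take the label $1$ and set $a_{3t-1}=\hat x^t$.
3. In round $3t$, take the label $-1$ and set $a_{3t}=0$.

Let $r=3t-2$, and let $s>r$ with $\sigma_s=\sigma_r$. By (8),
$$\phi_s(x^t)-\phi_r(x^t)=\delta_s-\delta_r-\langle a_r,p_s-p_r\rangle\le\delta_{r+1}-\delta_r<0.$$
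All pieces are $1$-Lipschitz. So on one fixed neighborhood of $x^t$, every later piece of this block lies below $\phi_r$. Thus all answers are valid.

Proposition 1 gives $z\in\mathbb X$ with $\phi_r(z)\le0$ for all $r$, so $F^*\le0$. On the other hand, (8) gives
$$f_1(\hat x^t)+f_2(\hat x^t)\ge\delta_{3t-1}+\delta_{3t}+\langle\hat x^t,\ p_{3t}-p_{3t-1}\rangle\ge\delta_{3t},$$
which is the claimed bound.

*Case $n\le33$.* It suffices to prove $\mathrm{err}(\hat x^t)\ge24^{-2t}$. We use functions of the first coordinate, which we denote by $x$. We maintain a center $c$, numbers $w,s>0$, and affine functions $l_1,l_2$ whose sum is a constant $\mu$, such that
$$f_j=l_j\ \text{ on }[c-w,c+w],\qquad f_j\ge l_j+s(|x-c|-w)_+\ \text{ on }\mathbb R.$$
Initially $c=0$, $w=s=1$, $l_j=0$ and $f_j=(|x|-1)_+$.

Given a point $y$ and a block $i$, an *update* proceeds as follows. Put $\xi=\pm(x-c)/w$, with the sign chosen so that $\xi(y)\le0$. Let $c'$ be the point where $\xi=\frac12$, let $w'=w/4$ and $s'=s/6$, and set
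$$l_i'=l_i+\tfrac{sw}6\big(\xi-\tfrac14\big),\qquad l_{3-i}'=l_{3-i}+\tfrac{sw}6\big(\tfrac34-\xi\big),\qquad f_j'=\max\{f_j,\ l_j'+s'(|x-c'|-w')_+\}.$$
The invariant is preserved, with $\mu'=\mu+sw/12$. All new slopes have absolute value at most $\frac15+\frac16$, so the functions remain $1$-Lipschitz.

The new piece of block $i$ equals $l_i$ where $\xi\le\frac14$, so $f_i$ does not change near $y$. Each new piece exceeds $l_j$ by at most $\frac{sw}6(2|\xi|+1)$, so neither function changes where $|x-c|\ge7w/4$. The intervals $|x-c|<7w/4$ are nested, and $|y-c'|\ge2w'$. Hence later updates change nothing near $y$.

After each query, perform one update with the answer point and the queried block, and a second with $\hat x^t$ and block 1. Let the final functions be the increasing limits. All answers are then valid.

After $r$ updates we have $sw=24^{-r}$, and the point used in the $r$-th update has objective value at least $\mu_r+2\cdot24^{-r}$. The intervals $[c-w,c+w]$ have a common point in $[-1,1]$, whose objective value is $\lim_j\mu_j\le\mu_r+24^{-r}$. Taking $r=2t$ proves the claim. ∎

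We can now determine the optimal rate.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $K,d\ge1$,*
$$c\,\frac{LB}K\,e^{-CK/d}\ \le\ \mathcal E(K,d)\ \le\ C\,\frac{LB}K\,e^{-cK/d}.$$
*For $0<\varepsilon\le LB$, the least $K$ with $\mathcal E(K,d)\le\varepsilon$ is $\Theta\big(d\ln(1+LB/(d\varepsilon))\big)$.*

*Proof.* The lower bound is Theorem 2 with $t=4K$ and $n=\min\{K,d\}$. Since $xe^x\le e^{2x}-1$ for $x\ge0$, it also shows that $\mathcal E(K,d)\le\varepsilon$ implies
$$e^{2CK/d}\ge1+\frac{cC\,LB}{d\varepsilon}.$$
This gives the lower bound on the number of iterations.

For the upper bound, apply Theorem 1 to (2) with $\Lambda=L$. The steps (4) are then proximal steps, and (3) implies $\mathrm{err}(\hat x_2)\le\varepsilon$. This gives the upper bound on the number of iterations. For $K\ge2$, solve that bound for $\varepsilon$ and use $e^x-1\ge xe^{x/2}$. For $K=1$, the point $0$ has error at most $2LB$. ∎

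### 4.3 Randomized Methods

The instance in Theorem 2 depends on the method. For ordinary proximal steps and $K=O(d)$, one distribution is hard for all methods. The proof adapts the smallest eigenvalue argument of Braverman, Hazan, Simchowitz and Woodworth [16].

We use three facts about a $p\times q$ matrix with independent standard Gaussian entries, where $p\ge q$ and $s_q$ is its smallest singular value.

- (G1) If $p=q\to\infty$, then $\Pr(s_q\le t/\sqrt q)\to1-e^{-t-t^2/2}$ for each $t>0$ [17].
- (G2) $\Pr\big(s_q\le t(\sqrt p-\sqrt{q-1})\big)\le(Ct)^{p-q+1}+e^{-cp}$ for all $t>0$ [18].
- (G3) Its norm is at most $3\sqrt p$ with probability tending to one as $p\to\infty$.

**Proposition 2.** *There are absolute constants $c,C>0$ such that, whenever $d\ge CK$, some distribution on instances of (2) has the following property. Every randomized method with $K$ iterations of the splitting scheme has error at least $cLB/K$ with probability at least $4/5$.*

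*Proof.* Let $m=\max\{m_0,4(K+1)\}$, where $m_0$ is a large constant, and use only the first $2m$ coordinates. Let $V$ be the span of the first $m$ of them. Let $U$ be the kernel of an $(m-1)\times2m$ Gaussian matrix $\Gamma$. With $B=1$ and $L=2$, take
$$f_1(x)=\mathrm{dist}(x,U),\qquad f_2(x)=\mathrm{dist}(x,V)-\gamma\langle e_1,x\rangle,$$
where $\gamma\in(0,1)$ is fixed below.

Since $f_1$ is positively homogeneous, $\mathrm{Prox}_{F_1/\rho}$ is $\mathrm{Prox}_{f_1/\rho}$ followed by projection onto the ball. One iteration can therefore be simulated by one application of the projector $\Pi_U$. We condition on the random seed of the method.

*An accurate output gives a vector of $V$ close to $U$.* Let $z$ be the unit vector of $U\cap V$ with first coordinate $z_1>0$. Up to sign, it is uniform on the unit sphere of $V$. Let $\Gamma_0$ consist of columns $2,\dots,m$ of $\Gamma$. By (G1) and (G3), there is a constant $C_0\ge1$ such that, with probability at least $0.9$,
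$$\|\Gamma_0^{-1}\|\,\|\Gamma\|\le C_0m,\qquad C_0^{-1}\le\sqrt m\,z_1\le C_0. \tag{11}$$
Set $\gamma=\eta/(2C_0\sqrt m)$, where $\eta\le1/C_0$ is a small constant. For $y\in V$, the vector $y-(y_1/z_1)z$ has first coordinate zero and is mapped by $\Gamma$ to $\Gamma y$. Under (11), therefore,
$$\gamma|y_1|\le\gamma z_1\big(\|y\|+C_0m\,\mathrm{dist}(y,U)\big)\le\frac\eta{2m}\|y\|+\frac12\mathrm{dist}(y,U).$$

Suppose that (11) holds and $\mathrm{err}(\hat x)<\eta/(2C_0^2m)$. Since $F^*\le-\gamma z_1$, the objective at $\hat x$ is negative. So $y=\Pi_V\hat x$ satisfies $\mathrm{dist}(y,U)<\gamma y_1$, and the event
$$\mathcal A=\{y\ne0,\ \mathrm{dist}(y,U)\le\eta\|y\|/m\}$$
occurs. It remains to show that $\Pr(\mathcal A)\le0.1$.

*Such a vector is unlikely to be found.* Reveal $\Pi_Uy$ as well, so that the transcript determines $\mathcal A$. The at most $m/4$ inputs to $\Pi_U$ and their images span a space $U_0\oplus W_0$, with $U_0\subset U$ and $W_0\subset U^\perp$. Its orthogonal complement $R$ has dimension at least $3m/2$.

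Rotations of $R$ leave the transcript unchanged. Conditionally on the transcript, $U\cap R$ is therefore a uniformly random subspace of $R$ of codimension $q=m-1-\dim W_0\ge m/2$. Represent it as the kernel of a Gaussian map $\Gamma':R\to\mathbb R^q$. By (G2), the $q$-th singular value of $\Gamma'$ is at least a constant times $\sqrt m$, with probability $1-o(1)$.

The space $V\cap W_0^\perp\cap y^\perp$ has dimension at least $q$, and $\Pi_R$ is a contraction. By (G1), with conditional probability at least $\eta/2-o(1)$, this space contains a unit vector $y'$ with $\|\Gamma'\Pi_Ry'\|\le\eta/\sqrt q$. Hence, with conditional probability at least $\eta/2-o(1)$,
$$\mathrm{dist}(y',U)=\mathrm{dist}(\Pi_Ry',\,U\cap R)=O(\eta/m).$$

If $\mathcal A$ and (G3) also hold, then $\Gamma$ has norm $O(\eta/\sqrt m)$ on the plane spanned by $y$ and $y'$. The $(m-1)\times m$ Gaussian matrix $\Gamma|_V$ then has $s_{m-1}=O(\eta/\sqrt m)$. By (G2), this has probability $O(\eta^2)+o(1)$. Consequently
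$$\Pr(\mathcal A)\,\big(\eta/2-o(1)\big)\le O(\eta^2)+o(1).$$
Choosing first $\eta$ small and then $m_0$ large gives $\Pr(\mathcal A)\le0.1$. ∎

Randomized methods thus need $\Omega(\min\{d,LB/\varepsilon\})$ iterations. They can improve on Theorem 3 by at most a constant factor when $\varepsilon\ge LB/d$, and by at most a factor $O(\ln(2+LB/(d\varepsilon)))$ in general.

## 5 Conclusions

Deterministic ADMM type methods need $\Theta(d\ln(1+LB/(d\varepsilon)))$ iterations for nonsmooth convex problems in dimension $d$. The $O(1/K)$ rate of Li and Lin is optimal for the first $O(d)$ iterations. After that, the best possible behavior is a constant factor reduction of the error every $\Theta(d)$ iterations, even with arbitrary metrics and full local information. We have not optimized the constants. It remains open whether randomized methods also need the logarithmic factor, and whether the optimal rate can be attained with much cheaper updates than those of Algorithm 1.
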